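\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\etael}{\eta_{\mathrm{el}}}
\newcommand{\etagr}{\eta_{\mathrm{gr}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of the accuracy and sample size guarantees for\\
two-stage estimators of relative risk, odds ratio\\ and their logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two Bernoulli populations, Mendo constructed unbiased two-stage estimators
of the relative risk, the odds ratio and their logarithms that meet a
preassigned error target whatever the unknown probabilities, while keeping the
average sample sizes near a chosen ratio. A short, self-contained proof of this
result is given. It treats the four parameters together and retains the original
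constants. The error condition is rewritten as a lower bound on a product, which
can be satisfied directly from two unbiased pilot estimates. This removes the
quadratic system, its linearization and the curvature analysis from the original
proof. The same argument gives explicit, uniform bounds for the sample size
ratio and for the cost of group sampling, which had been treated by
approximation and simulation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two populations yield independent binary observations, with unknown success
probabilities $p_1,p_2\in(0,1)$. They are commonly compared through the
\emph{relative risk} (RR) or the \emph{odds ratio} (OR),
\[
\theta=\frac{p_1}{p_2},\qquad \psi=\frac{p_1(1-p_2)}{p_2(1-p_1)},
\]
or through the logarithms $\Theta=\log\theta$ (LRR) and $\Psi=\log\psi$ (LOR).

Two requirements are placed on an estimator. The first concerns \emph{accuracy}.
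Let $R$ be the mean-square error, divided by the square of the parameter in the
RR and OR cases. Given a target $A>0$, it is required that $R<A$ for all
$p_1,p_2$. The second concerns the \emph{sample sizes} $T_1,T_2$. With
\emph{element sampling}, observations are drawn singly, and $\E[T_1]/\E[T_2]$
should be near a given $\lambda>0$. With \emph{group sampling}, they arrive in
batches of $l_1$ observations from the first population and $l_2$ from the
second.

\citet{Mendo25} meets both requirements with two stages of \emph{inverse
binomial sampling} (IBS), in which sampling stops at a specified number of
successes \citep{Haldane45}. There, the second-stage parameters are roots of a
quadratic system. The roots are approximated by affine functions, and the sign
of the approximation error is found from the discriminant. The variance bounds
for the logarithmic cases are imported from \citet{Mendo24}, where they require
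several pages of estimates for harmonic numbers. The sample size ratio and the
number of groups are studied by approximation and simulation.

This paper gives a shorter route. The sampling scheme and the constants are
those of \citet{Mendo25}. The new step is to write the error condition as
$u_1u_2\ge K$, where $u_1,u_2$ are shifted second-stage parameters. The first
stage supplies two variables whose product always exceeds $K$ and whose means
are exactly those needed to balance the sample sizes. They can be used as
$u_1,u_2$, and they also dominate Mendo's choice, so that the proof applies to
the original estimators too. The logarithmic variance bounds are obtained from
one application of the law of total variance.

Earlier sequential procedures with a specified sample size ratio have asymptotic
guarantees; see \citet{Siegmund82} and \citet{Cho13}. The closest later work is
\citet{Mendo26}, which reduces the case of paired observations to a single
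population and then applies the theorems of \citet{Mendo24}. That method is more
efficient for rare events, but it does not yield the result proved here, even
for $\lambda=1$. For OR and LOR with $p_1=1-p_2=t\to0$, its average sample size
is of order $t^{-2}$ \citep[proposition~5]{Mendo26}, whereas the bound to be
proved is of order $t^{-1}$.

As for notation, $H_n=\sum_{k=1}^n1/k$ and $x^+=\max\{x,0\}$. For a positive
random variable $Z$, let $m(Z)=\E[Z^2]/\E[Z]^2$. This quantity is invariant
under scaling and multiplicative over independent factors, and $m(Z)-1$ is the
relative variance of $Z$. The facts needed about IBS are the following; they are
proved in Appendix~\ref{app:moments}.

\begin{lemma}
\label{lem:ibs}
Let $N$ be the number of independent trials with success probability $p\in(0,1)$
needed to obtain $s$ successes. Then
\begin{align}
\E[N]&=\frac sp, & m(N)&=1+\frac{1-p}{s} && (s\ge1), \label{eq:N}\\
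\E\left[\frac1{N-1}\right]&=\frac p{s-1}, &
m\left(\frac1{N-1}\right)&<1+\frac{1-p}{s-2+p} && (s\ge3), \label{eq:inv}\\
\E[H_{N-1}]&=H_{s-1}-\log p, & \Var[H_{N-1}]&<\frac{1-p}{s-1} && (s\ge2).
\label{eq:log}
\end{align}
\end{lemma}

Section~\ref{sec:el} states and proves the result for element sampling.
Section~\ref{sec:gr} transfers it to group sampling, and
Section~\ref{sec:concl} closes with a variant whose average sample sizes are
exactly in the prescribed ratio.

\section{Estimation with element sampling}
\label{sec:el}

\subsection{Estimation procedure}
\label{sec:proc}

The four cases are described by the following quantities.
\[
\begin{array}{l|cccccc}
 & \kappa_i & \mu_1 & \mu_2 & \mu_{12} & \beta & \alpha\\ \hline
\text{RR}  & p_i        & 2   & 0   & 1 & 1   & 0\\
\text{LRR} & p_i        & 1   & 1   & 0 & 1   & 0\\
\text{OR}  & p_i(1-p_i) & 2   & 2   & 1 & 3/2 & 2\\
\text{LOR} & p_i(1-p_i) & 5/4 & 5/4 & 0 & 3/2 & 0
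\end{array}
\]
For $s_1>\mu_1$ and $s_2>\mu_2$, the \emph{error function} is
\[
e(s_1,s_2)=\frac1{s_1-\mu_1}+\frac1{s_2-\mu_2}
+\frac{\mu_{12}}{(s_1-\mu_1)(s_2-\mu_2)}.
\]
Put $a_i=\mu_i+1/A$ and $K=1/A^2+\mu_{12}/A$. Clearing denominators gives
\begin{equation}
\label{eq:hyp}
e(s_1,s_2)\le A\quad\Longleftrightarrow\quad(s_1-a_1)(s_2-a_2)\ge K,
\end{equation}
and likewise with equality on both sides. When \eqref{eq:hyp} holds, both
factors are positive, because $1/(s_i-\mu_i)<e(s_1,s_2)$.

For an integer $r_1\ge3$, set $r_2=r_1+\mu_1-\mu_2\ge r_1$ and
\begin{equation}
\label{eq:C}
C=a_1+\beta r_1+1=a_2+\beta r_2+1,\qquad
b=C\sqrt{\left(1-\frac1{r_1}\right)\left(1-\frac1{r_2}\right)}.
\end{equation}
Since $b$ increases without bound with $r_1$, there is a least $r_1\ge3$ with
$b^2\ge K$. This value is used from now on. For $r_1=x/\sqrt A$ with $x>0$ fixed
and $A\to0$, expansion gives $A^2(b^2-K)=2(\beta x-1/x)\sqrt A+O(A)$. Hence the
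chosen value satisfies
\begin{equation}
\label{eq:asym}
r_1\sim(\beta A)^{-1/2},\qquad AC=1+A(\beta r_1+\mu_1+1)=1+O(\sqrt A).
\end{equation}
None of these constants depends on $p_1$, $p_2$ or $\lambda$.

\paragraph{First stage.}
For $i=1,2$, Bernoulli variables with parameter $\kappa_i$ are drawn until $r_i$
successes occur. Let $\bar M_i$ be their number, and $M_i$ the number of
observations consumed. For RR and LRR the variables are the observations
themselves. For OR and LOR, each variable is produced as follows. A fair coin
selects one of the patterns (success, failure) and (failure, success).
Observations are read until the first mismatch, which gives a failure, or until
the pattern is complete, which gives a success. A second observation is needed
with probability $1/2$. In all four cases, therefore, \eqref{eq:N} and Wald's
identity give
\begin{equation}
\label{eq:M}
\kappa_i\E[M_i]=\beta r_i.
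\end{equation}

\paragraph{Allocation.}
Define
\begin{equation}
\label{eq:U}
U_1=C\lambda\,\frac{(r_1-1)\bar M_2}{r_2(\bar M_1-1)},\qquad
U_2=\frac C\lambda\,\frac{(r_2-1)\bar M_1}{r_1(\bar M_2-1)},\qquad
s_i=\lceil a_i+U_i\rceil.
\end{equation}
With $\rho_1=\lambda\kappa_1/\kappa_2$ and $\rho_2=1/\rho_1$, it follows from
\eqref{eq:N}, \eqref{eq:inv} and \eqref{eq:C} that
\begin{equation}
\label{eq:key}
\E[U_i]=C\rho_i,\qquad U_1U_2>b^2\ge K.
\end{equation}

\paragraph{Second stage.}
For RR and LRR, $N_i$ new observations are taken from population $i$, until
$s_i$ successes occur. The estimates are
\[
\hat\theta=\frac{(s_1-1)N_2}{s_2(N_1-1)},\qquad
\hat\Theta=(H_{s_1-1}-H_{N_1-1})-(H_{s_2-1}-H_{N_2-1}).
\]
For OR and LOR, population $1$ is sampled until $s_1$ successes occur, and then
afresh until $s_1-\alpha$ failures occur. Population $2$ is sampled until
$s_2-\alpha$ successes occur, and then afresh until $s_2$ failures occur. Let
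$N_i',N_i''$ be the lengths of these two runs, and $N_i=N_i'+N_i''$. The
estimates are
\begin{align*}
\hat\psi&=\frac{(s_1-1)N_1''}{(s_1-2)(N_1'-1)}\cdot
          \frac{(s_2-1)N_2'}{(s_2-2)(N_2''-1)},\\
\hat\Psi&=(H_{N_1''-1}-H_{N_1'-1})-(H_{N_2''-1}-H_{N_2'-1}).
\end{align*}
The total sample sizes are $T_i=M_i+N_i$. In every case \eqref{eq:N} gives
\begin{equation}
\label{eq:cost}
s_i-\alpha\le\kappa_i\E[N_i\mid s_i]\le s_i.
\end{equation}

\subsection{Estimator parameters and properties}
\label{sec:prop}

In order to include the original estimators, some freedom is allowed in the
allocation. Integers $s_i>\mu_i$, chosen from the first-stage data and possibly
independent randomization, are called \emph{admissible} if $e(s_1,s_2)\le A$ and
there are random variables $u_1,u_2$ such that
\begin{equation}
\label{eq:adm}
0<u_i\le U_i,\qquad u_1u_2\ge K,\qquad |s_i-a_i-u_i|<1.
\end{equation}
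By \eqref{eq:hyp} and \eqref{eq:key}, the choice \eqref{eq:U} is admissible,
with $u_i=U_i$.

Algorithms~1 and~2 of \citet{Mendo25} differ from the above procedure only in
the allocation. Indeed, they use the least $r_1\ge3$ for which
$A(b-1/A)^2+2(b-1/A)-\mu_{12}\ge0$, and this expression equals $A(b^2-K)$. Their
second-stage parameters before rounding, written as $a_i+u_i$, are defined by
\[
e(a_1+u_1,a_2+u_2)=A,\qquad
\frac{u_1+b}{u_2+b}=z,\qquad\text{where }
z=\lambda\sqrt{\frac{r_1(r_1-1)}{r_2(r_2-1)}}\,
\frac{\bar M_2-1/2}{\bar M_1-1/2}.
\]
Each is then rounded up or down, subject to $e\le A$. This choice is admissible
as well. By \eqref{eq:hyp}, $u_i>0$ and $u_1u_2=K\le b^2$. The second equation
says that $u_1-bz=z(u_2-b/z)$, and its two sides cannot be positive, as that
would give $u_1u_2>b^2$. Thus $u_1\le bz$ and $u_2\le b/z$. Finally,
\[
bz=C\lambda\,\frac{(r_1-1)(\bar M_2-1/2)}{r_2(\bar M_1-1/2)}<U_1,
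\]
and symmetrically $b/z<U_2$.

The Cram\'er--Rao bound on $R$ for unbiased estimation with fixed sample sizes
$n_1,n_2$ is
\[
V(n_1,n_2)=\frac{w_1}{\kappa_1n_1}+\frac{w_2}{\kappa_2n_2},
\]
with $w_i=1-p_i$ for RR and LRR, and $w_i=1$ for OR and LOR. As in
\citet{Mendo25}, the \emph{efficiency} is $\etael=V(\E[T_1],\E[T_2])/R$. Lastly,
let
\begin{equation}
\label{eq:B}
B_1=C\left(\frac1{\kappa_1}+\frac\lambda{\kappa_2}\right),\qquad
B_2=\frac{B_1}\lambda,\qquad\text{so that}\qquad\kappa_iB_i=C(1+\rho_i).
\end{equation}

\begin{theorem}
\label{thm:el}
For each of the four parameters, any admissible allocation, any $A,\lambda>0$
and all $p_1,p_2\in(0,1)$, the following hold.
\begin{enumerate}
\item[(a)] The estimator is unbiased, and $R<A$.
\item[(b)] $\E[T_i]<B_i$ for $i=1,2$.
\item[(c)] $\etael>1/(AC)$ for OR and LOR, and for RR and LRR
\[
\etael>\frac1{AC}\left(1-\frac{(1+\lambda)p_1p_2}{\lambda p_1+p_2}\right).
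\]
\item[(d)] $\lambda(AC)^{-2}<\E[T_1]/\E[T_2]<\lambda(AC)^2$ and
$\etael>(AC)^{-4}$.
\end{enumerate}
\end{theorem}

Parts (a)--(c) are the guarantees proved in \citet{Mendo25}, with the same
constants. Part (d) is a quantitative form of the remaining claims of that work
on element sampling. By \eqref{eq:asym}, the ratio of average sample sizes is
$\lambda(1+O(\sqrt A))$ and the efficiency is at least $1-O(\sqrt A)$, uniformly
in $p_1$, $p_2$ and $\lambda$. The proof occupies the next three subsections.

\subsection{Estimation accuracy}
\label{sec:acc}

Condition on the first stage and on $s_1,s_2$. The second-stage runs are then
independent, and Lemma~\ref{lem:ibs} applies to them because $s_i>\mu_i$. Its
left column shows that the four estimators are conditionally unbiased. Its right
column gives
\begin{gather}
m(\hat\theta)<\left(1+\frac{1-p_1}{s_1-2}\right)
\left(1+\frac{1-p_2}{s_2}\right),\qquad
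\Var[\hat\Theta]<\sum_{i}\frac{1-p_i}{s_i-1},\label{eq:RRvar}\\
\Var[\hat\Psi]<\sum_{i}\frac{(1-p_i)+p_i}{s_i-1}=\sum_i\frac1{s_i-1}.\notag
\end{gather}
For the $i$-th factor of $\hat\psi$, with $p=p_1$ or $p=1-p_2$ respectively, the
value of $m$ is less than
\begin{equation}
\label{eq:ORvar}
\left(1+\frac{1-p}{s_i-2+p}\right)\left(1+\frac p{s_i-2}\right)
=1+\frac1{s_i-2}.
\end{equation}
In each case the conditional error is therefore less than $e(s_1,s_2)\le A$.
Taking expectations proves~(a).

\subsection{Bounds on average sample sizes and efficiency}
\label{sec:size}

By \eqref{eq:M}, \eqref{eq:cost}, \eqref{eq:adm} and \eqref{eq:key},
\begin{equation}
\label{eq:upper}
\kappa_i\E[T_i]\le\beta r_i+\E[s_i]<\beta r_i+a_i+1+\E[U_i]
=C(1+\rho_i)=\kappa_iB_i,
\end{equation}
which is (b). From (a) and (b),
\begin{equation}
\label{eq:eff}
\etael>\frac{V(B_1,B_2)}R>\frac1{AC}
\left(\frac{w_1}{1+\rho_1}+\frac{w_2}{1+\rho_2}\right).
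\end{equation}
The weights $1/(1+\rho_i)$ add up to $1$, and substituting $w_i$ gives (c).

\subsection{Sample size ratio and efficiency for small target error}
\label{sec:ratio}

For $j\ne i$, \eqref{eq:adm} implies $u_i\ge K/U_j\ge1/(A^2U_j)$. The function
$x\mapsto A^2x/(Ax+1)$ is concave and $\E[U_j]=C/\rho_i$, so by Jensen's
inequality
\begin{equation}
\label{eq:jensen}
\E\left[\frac1{1/A+u_i}\right]\le\E\left[\frac{A^2U_j}{AU_j+1}\right]
\le\frac{A^2C}{AC+\rho_i}<\frac{(AC)^2}{\kappa_iB_i}.
\end{equation}
Since $\beta r_i\ge1+\alpha$, it follows from \eqref{eq:M}, \eqref{eq:cost} and
\eqref{eq:adm} that $\kappa_i\E[T_i]>\E[1/A+u_i]$. Combining this with
\eqref{eq:jensen} and the inequality $\E[Z]\ge1/\E[1/Z]$ gives
$\E[T_i]>(AC)^{-2}B_i$. Together with (b) and $B_1=\lambda B_2$, this proves the
first assertion in (d).

For the second assertion it suffices to show that
\begin{equation}
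\label{eq:unif}
R<(AC)^4\,V(B_1,B_2).
\end{equation}
For OR and LOR this is contained in \eqref{eq:eff}. For RR and LRR, recall that
$s_i-\mu_i>1/A$. Hence \eqref{eq:RRvar} bounds the conditional error by
$(1+A)\sum_iw_i/(s_i-\mu_i)$, and moreover
$(1+A)(s_i-\mu_i)>s_i-\mu_i+1>1/A+u_i$. Then \eqref{eq:jensen} gives
$R<(1+A)^2(AC)^2V(B_1,B_2)$, and \eqref{eq:unif} follows from $1+A<AC$. This
completes the proof of Theorem~\ref{thm:el}. \qed

\section{Estimation with group sampling}
\label{sec:gr}

\subsection{Estimation procedure}

Following \citet{Mendo25}, the procedure of Section~\ref{sec:el} is run with
$\lambda=l_1/l_2$. Unused observations are stored, and a new group is drawn only
when a required observation is not in store. The estimate is the same function
of the same two sequences of observations as before, so
Theorem~\ref{thm:el}(a) continues to hold. The number of groups is
$G=\max_i\lceil T_i/l_i\rceil$, and the sample sizes $l_1G$ and $l_2G$ are
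exactly in the ratio $\lambda$. The efficiency is now
$\etagr=V(l_1\E[G],l_2\E[G])/R$.

\subsection{Average number of groups and estimation efficiency}

\citet{Mendo25} gives an approximation to $\E[G]$ for small probabilities,
without an error bound, and checks it by simulation. That formula is not
rederived here. The conclusion drawn from it, that the efficiency is near $1$
for small $A$, follows from the next result.

\begin{theorem}
\label{thm:gr}
Let $B=B_1/l_1=B_2/l_2$ and
$\varepsilon=\beta r_2/C+1/\sqrt C+\sqrt{2/(r_1-2)}$. Under the conditions of
Theorem~\ref{thm:el},
\[
\E[G]<(1+2\varepsilon)B+1,\qquad
\etagr>\frac{(AC)^{-4}}{1+2\varepsilon+\min\{l_1,l_2\}/C}.
\]
For fixed $l_1,l_2$, the last bound is $1-O(A^{1/4})$ as $A\to0$, uniformly in
$p_1,p_2$.
\end{theorem}

\begin{proof}
Since $\kappa_i\E[N_i\mid s_i]\le s_i<C+U_i$ and $\kappa_iB_i=C+\E[U_i]$,
\[
\kappa_i(T_i-B_i)^+\le\kappa_iM_i+\kappa_i\bigl|N_i-\E[N_i\mid s_i]\bigr|
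+\bigl|U_i-\E[U_i]\bigr|.
\]
The first term has mean $\beta r_i$. By \eqref{eq:N},
$\kappa_i^2\Var[N_i\mid s_i]$ equals $s_i(1-p_i)$ for RR and LRR, and is at most
$s_i(p_i^3+(1-p_i)^3)$ for OR and LOR. So the second term has mean at most
$\sqrt{\E[s_i]}$, which is less than $\sqrt{C(1+\rho_i)}$ by \eqref{eq:upper}.
The third has mean less than $C\rho_i\sqrt{2/(r_1-2)}$, because
\[
m(U_i)<\left(1+\frac1{r_1-2}\right)\left(1+\frac1{r_1}\right)<1+\frac2{r_1-2}
\]
by \eqref{eq:N}, \eqref{eq:inv} and $r_2\ge r_1$. Dividing by
$\kappa_iB_i=C(1+\rho_i)$ gives $\E[(T_i/B_i-1)^+]<\varepsilon$. The bound on
$\E[G]$ now follows from
\[
G<1+B+B\sum_i(T_i/B_i-1)^+.
\]
For the efficiency, write $\etagr=(B/\E[G])\,V(B_1,B_2)/R$, and use
\eqref{eq:unif} and $B>C/l_i$. The final assertion follows from
\eqref{eq:asym}.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The guarantees for the two-stage estimators of RR, LRR, OR and LOR follow from
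the moments in Lemma~\ref{lem:ibs}, the product form \eqref{eq:hyp} of the error
condition, and the two properties \eqref{eq:key} of the pilot estimates.

Because the means in \eqref{eq:key} are exact, the ratio of average sample sizes
can also be made exact. Replace the rounding in \eqref{eq:U} by
$s_i=\lfloor a_i+U_i+1+\xi\rfloor$, with $\xi$ uniform on $(0,1)$ and
independent of everything else. For OR, also take $\alpha=0$ and replace $s_i-2$
by $s_i$ in $\hat\psi$, which only decreases the second factor in
\eqref{eq:ORvar}. Since $s_i>a_i+U_i$, the argument of Section~\ref{sec:acc}
still gives unbiasedness and $R<A$. Now $\E[s_i]=a_i+1+C\rho_i$ and $\alpha=0$,
so every step in \eqref{eq:upper} is an equality. Thus $\E[T_i]=B_i$ and
$\E[T_1]/\E[T_2]=\lambda$ for all $A$, $p_1$ and $p_2$, and the efficiency bound
\eqref{eq:eff} for $V(B_1,B_2)/R=\etael$ is unchanged.

\appendix

\section{Moments in inverse binomial sampling}
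\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:ibs}]
The variable $N$ is a sum of $s$ independent geometric variables with mean $1/p$
and variance $(1-p)/p^2$, which gives \eqref{eq:N}.

For $s\ge2$, let $N^\circ$ be the number of trials needed for $s-1$ successes.
From $\Pr[N=n]=\binom{n-1}{s-1}p^s(1-p)^{n-s}$,
\[
\frac{\Pr[N=n]}{n-1}=\frac p{s-1}\Pr[N^\circ=n-1].
\]
Hence $\E[1/(N-1)]=p/(s-1)$ and $\E[1/(N-1)^2]=\E[1/N^\circ]\,p/(s-1)$. For
$s\ge3$, apply Jensen's inequality to the strictly concave function $x/(1+x)$
and the variable $1/(N^\circ-1)$, whose mean is $p/(s-2)$. This gives
$\E[1/N^\circ]<p/(s-2+p)$, and \eqref{eq:inv} follows.

For \eqref{eq:log}, let the trials take place at the points of a Poisson process
of rate $1$, and let $W$ be the time of the $s$-th success. Given $N$, the
variable $W$ is gamma with shape $N$ and unit scale. The successes form a
Poisson process of rate $p$, so $pW$ is gamma with shape $s$ and unit scale. The
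logarithm of a gamma variable with integer shape $n$ and unit scale has mean
$(\log\Gamma)'(n)=H_{n-1}-\gamma$, where $\gamma$ is Euler's constant, and
variance $(\log\Gamma)''(n)=\sum_{k\ge n}k^{-2}$. Computing $\E[\log W]$ in both
ways gives the mean in \eqref{eq:log}. The law of total variance for $\log W$
gives
\[
\Var[H_{N-1}]=\E\left[\sum_{k=s}^{N-1}\frac1{k^2}\right]
<\E\left[\sum_{k=s}^{N-1}\frac1{k(k-1)}\right]
=\frac1{s-1}-\E\left[\frac1{N-1}\right]=\frac{1-p}{s-1}.\qedhere
\]
\end{proof}

The mean in \eqref{eq:inv} is due to \citet{Haldane45}. The bound on
$\E[1/N^\circ]$ is that of \citet{Mendo06}, and \citet{Pathak84} prove a
slightly sharper form of the inequality in \eqref{eq:inv}. The mean in
\eqref{eq:log} is derived in \citet{Mendo24} from a theorem of
\citet{DeGroot59}. For $s=1$, \citet{Opheusden20} relate the variance to the
trigamma function. The passage from IBS to a gamma variable is the device used
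by \citet{Huber17}.

\end{document}
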